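\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}
\title{\LARGE \bf A Short Proof that Generic Link-by-Link Design Stabilizes Whenever the Signal Structure Permits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rai and Warnick proposed building a distributed controller one scalar link at a time, and stated that the result stabilizes the plant unless no controller with the prescribed signal structure does. This paper gives a short, self-contained proof for proper rational plants, strictly proper links and arbitrary structures. The proof follows a single determinant that is affine in each link. The instruction to avoid pole-zero cancellation has to be made precise: an example shows that avoiding it in the matrix products named by Rai and Warnick is not enough. We require that no link create an unstable cancellation in the return difference of the links not yet designed. Almost every link that stabilizes its own loop meets this requirement, and the interconnection of plant and links cannot be stable without it.
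\end{abstract}

\section{Introduction: The Meaning of Cancellation}

A distributed controller is a collection of units, each allowed to read certain measurements and the outputs of certain other units. In the language of dynamical structure functions \cite{dsf}, the controller is $u=Qu+Py$, and its {\em signal structure} specifies which entries of $Q$ and $P$ may be nonzero. The transfer function $(I-Q)^{-1}P$ is often full even when both matrices are sparse.

Rai and Warnick \cite{rw} design these entries, or {\em links}, in sequence. Each link stabilizes the scalar transfer function it sees, while avoiding pole-zero cancellation in the products $PG$ and $QS$, where $G$ is the plant and $S=(I-PG)^{-1}$. Their Theorem 1 asserts that this procedure fails only when no controller of the given structure stabilizes $G$.

The purpose of the cancellation clause, as explained in the proof of \cite[Lemma 3]{rw}, is to keep an early link from hiding a mode from later ones. Cancellation in $PG$ and $QS$ does not detect every such event. Section \ref{sec:counter} exhibits a run that has no such cancellation and still misses an existing stabilizing controller. So the theorem is false if it is read as a claim about every run that obeys the printed clause.

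We therefore state the clause in a form that achieves its purpose, and prove the theorem for every proper rational plant, every structure with strictly proper links, and every order of design. No true reading of the theorem is lost. Every run that ends in a stable interconnection obeys our clause. Also, whenever stabilization is possible, our runs end with no unstable cancellation in $PG$ or $QS$, so the choices in the original procedure can always be made to succeed.

The next section reviews earlier work, and Section \ref{sec:dsf} introduces the determinant on which the proof rests. The procedure, the theorem and its proof are in Section \ref{sec:main}, followed by examples and conclusions.

\section{Related Work}

Wang and Davison \cite{wd} introduced fixed modes and showed that decentralized stabilization is possible exactly when they are all stable. Corfmat and Morse \cite{cm} treated the problem through strongly connected subsystems, and Anderson and Clements \cite{ac} characterized fixed modes algebraically. Alavian and Rotkowitz \cite{ar} gave a detailed proof for arbitrary sparsity patterns, supplying inductions omitted in \cite{wd}. Stations joined by a fixed communication network are studied in \cite{it}. The existence criterion obtained below is the fixed-mode criterion for the plant with output $(y,u)$, and we do not claim it as new.

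Sequential design with local models goes back at least to \cite{dg,do}, and the procedure of \cite{rw} is restated in \cite{cw}. The closest earlier work is by \"Ozg\"uler \cite{oz} and by \"Unyelio\u{g}lu and \"Ozg\"uler \cite{uo}. Using stable coprime factorizations, they identify the local compensators that can be completed to a stabilizing decentralized controller, and study when these are generic. The idea of choosing each compensator generically so as to preserve solvability comes from this literature. Determinantal expansions of the closed-loop polynomial are also classical. See Vidyasagar and Viswanadham \cite{vv}, who prove the stabilization theorem in this way for strongly connected systems, and also \cite{rrw}.

The contribution here is a simpler argument. Necessity, which in \cite{ar} takes a Kalman decomposition and an induction on the number of dynamic entries, follows from one eigenvalue of the closed-loop resolvent. Sufficiency follows from the scalar B\'ezout identity and one affine equation per unstable pole. The proof needs no matrix fractions, rank tests, decomposition into strongly connected parts, or counting of multiplicities. It uses no lemma of \cite{rw} and no theorem on decentralized control.

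\section{Dynamical Structure Functions}\label{sec:dsf}

Let $G$ be a real proper rational matrix of any size, with minimal realization
\[
\dot x=Ax+Bu,\qquad y=Cx+Du .
\]
A complex number is {\em unstable} if its real part is nonnegative, and a polynomial is {\em Hurwitz} if it has no unstable root. A feedback loop is stable if its characteristic polynomial is Hurwitz.

A controller with structure $(Q^{bin},P^{bin})$ is given by $u=Qu+Py$. Here $Q$ and $P$ are real, rational and strictly proper, and they vanish wherever the binary matrices $Q^{bin}$ and $P^{bin}$ do. The diagonal of $Q^{bin}$ is zero, and $P^{bin}$ need not be diagonal or square. Number the permitted links $1,\dots,m$ in any order; in \cite{rw} those of $P$ come first.

We write link $j$ as $k_j=n_j/d_j$, with $d_j$ monic of positive degree and $\deg n_j<\deg d_j$. It is realized with its own states and with characteristic polynomial $d_j$. The degree of $d_j$ is the {\em order} of the link.

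Replace link $j$ by a variable $z_j$, call the resulting matrices $Q_z$ and $P_z$, and define
\[
M(s,z)=\begin{bmatrix} sI-A & -B\\ -P_zC & I-Q_z-P_zD\end{bmatrix}.
\]
Each $z_j$ enters only one row, so $F_0=\det M$ has degree at most one in each $z_j$. Hence, once the first $j$ links are chosen,
\[
F_j=d_1\cdots d_j\,F_0(s,k_1,\dots,k_j,z_{j+1},\dots,z_m)
\]
is a polynomial in $s,z_{j+1},\dots,z_m$. Writing $F_{j-1}=U-z_jV$ with $U$ and $V$ free of $z_j$, we have
\begin{equation}\label{eq:step}
F_j=d_jU-n_jV .
\end{equation}
Two standard determinant identities connect these polynomials with the feedback loop.

First, $\chi_j(s):=F_j(s,0)$ is the characteristic polynomial of the loop containing only the first $j$ links. Indeed, stack those links as $\dot\xi=A_c\xi+B_yy+B_uu$, $u=C_c\xi$, and consider
\[
\det\begin{bmatrix} sI-A & -B & 0\\ 0 & I & -C_c\\ -B_yC & -B_u-B_yD & sI-A_c\end{bmatrix}.
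\]
The Schur complement of the middle block gives the characteristic polynomial. That of the last block gives $\chi_j$.

Second, link $j$ contributes a term $-z_je\,c^T$ to $M$, where $e$ selects the equation it drives and $c^T$ produces from $(x,u)$ the signal it reads. With $M_0=M(s,k_1,\dots,k_{j-1},0)$, the transfer function that link $j$ {\em sees} is $h_j=c^TM_0^{-1}e$. It is proper, being a transfer function of the loop just described. Since $\det(M_0-z_je\,c^T)=(1-z_jh_j)\det M_0$, we get $h_j=V(s,0)/U(s,0)$. Let $g$ be the monic greatest common divisor of $U(s,0)=\chi_{j-1}$ and $V(s,0)$, and write them as $ga$ and $gb$. Then $a$ is monic, $h_j=b/a$ is in lowest terms, and (\ref{eq:step}) gives
\begin{equation}\label{eq:chi}
\chi_{j-1}=ga,\qquad \chi_j=g\,(d_ja-n_jb).
\end{equation}

Finally, we call $\lambda\in\mathbb{C}$ {\em fixed at stage $j$} if $F_j(\lambda,\cdot)$ is the zero polynomial. The ratio $F_j/\chi_j$ is the return difference determinant of the undesigned links. Thus $\lambda$ is fixed exactly when this ratio has a pole-zero cancellation at $\lambda$ for all values of those links.

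\begin{example}\label{ex:plant}
Let $Q^{bin}=0$, $P^{bin}=I$, and
\[
G=\begin{bmatrix}\frac{1}{s+1}&\frac{1}{s-1}\\[2pt] \frac{2}{s+1}&\frac{1}{s-1}\end{bmatrix}
=\begin{bmatrix}1&1\\2&1\end{bmatrix}\begin{bmatrix}s+1&0\\0&s-1\end{bmatrix}^{-1}.
\]
Then $F_0=(s+1-z_1)(s-1-z_2)-2z_1z_2$. Since $F_0(1,z)=-z_2(2+z_1)$, the unstable pole is not fixed at stage $0$. It becomes fixed at stage $1$ if $k_1(1)=-2$.
\end{example}

\section{Main Result}\label{sec:main}

With its cancellation clause made precise, the procedure of \cite{rw} reads as follows.

\noindent{\bf Procedure $\mathbb{P}$.} For $j=1,\dots,m$:
\begin{enumerate}
\item If $\chi_{j-1}$ is Hurwitz, stop and omit the remaining links.
\item Otherwise choose $k_j=n_j/d_j$ so that
\begin{itemize}
\item[(S)] it stabilizes $h_j=b/a$, that is, $d_ja-n_jb$ is Hurwitz;
\item[(N)] it creates no unstable cancellation, that is, every unstable $\lambda$ fixed at stage $j$ was already fixed at stage $j-1$.
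\end{itemize}
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $G$ be real, proper and rational, and let $(Q^{bin},P^{bin})$ be any signal structure, with strictly proper links. Step 2 can always be carried out, and almost every link of a given order that satisfies (S) also satisfies (N). Whatever choices are made, either Procedure $\mathbb{P}$ ends with a stabilizing controller of this structure, or none exists. The second case occurs exactly when some unstable number is fixed at stage $0$.
\end{theorem}

Both alternatives hold in a strong sense. In the first, the loop is stable with every link realized separately. In the second, no realization works, even one in which links share states. The proof rests on two lemmata, the first of which identifies the obstruction.

\begin{lemma}\label{lem:fixed}
If $\lambda$ is fixed at stage $0$, then it is a closed-loop eigenvalue for every controller of the given structure, however that controller is realized.
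\end{lemma}

\begin{proof}
Take such a controller and put $E=I-Q-PD$ and $L=E^{-1}P$. The inverse exists because $E(\infty)=I$. With the controller initially at rest, the Laplace transforms satisfy $u=LCx$. So, in any realization, the plant-state block of the closed-loop resolvent $(sI-A_{cl})^{-1}$ is
\[
R(s)=\bigl(sI-A-BL(s)C\bigr)^{-1}.
\]
For all but finitely many $s$, we may substitute the values of the links at $s$ into $F_0(\lambda,\cdot)=0$ and take a Schur complement:
\[
0=\det E(s)\,\det\bigl(\lambda I-A-BL(s)C\bigr).
\]
Thus $\lambda$ is an eigenvalue of $A+BL(s)C$, and $1/(s-\lambda)$ is an eigenvalue of $R(s)$. Therefore $R(s)$ is unbounded as $s\to\lambda$, and $\lambda$ is an eigenvalue of $A_{cl}$.
\end{proof}

The second lemma shows that the procedure never gets stuck. We regard the links of a given order as points in the real space of their coefficients.

\begin{lemma}\label{lem:step}
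For each order, the links satisfying (S) form an open set, and for some order this set is nonempty. Its members that violate (N) lie in finitely many proper affine subspaces.
\end{lemma}

\begin{proof}
Let $\nu=\deg a\ge\deg b$. As $a$ and $b$ are coprime, we can solve $da-nb=(s+1)^{2\nu+1}$ with $\deg n<\nu$. Then $d$ is monic of degree $\nu+1$, so $n/d$ satisfies (S). Openness holds because, for links of a given order, $da-nb$ is monic of constant degree.

Suppose that $n/d$ satisfies (S), and that an unstable $\lambda$ is fixed at stage $j$ but not at stage $j-1$. Then $\chi_j(\lambda)=0$, so by (\ref{eq:chi}) $\lambda$ is one of the finitely many roots of $g$, which does not depend on $n/d$. Since $\lambda$ was not fixed before, there is a point $w$, also independent of $n/d$, at which $U(\lambda,w)$ and $V(\lambda,w)$ are not both zero. By (\ref{eq:step}),
\begin{equation}\label{eq:bad}
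d(\lambda)\,U(\lambda,w)=n(\lambda)\,V(\lambda,w).
\end{equation}
This is an affine condition on the coefficients. It is nontrivial, as one sees by varying the constant term of $d$ or of $n$.
\end{proof}

We can now prove Theorem \ref{thm:main}.

\begin{proof}
Finitely many proper affine subspaces have measure zero, so Lemma \ref{lem:step} gives the claims about Step 2. Suppose that a run does not stabilize the plant. Then all $m$ links have been designed, and $\chi_m$ has an unstable root $\lambda$. No variable $z_j$ remains, so $F_m=\chi_m$ and $\lambda$ is fixed at stage $m$. By (N), applied $m$ times, it is fixed at stage $0$. By Lemma \ref{lem:fixed}, any unstable number fixed at stage $0$ rules out every controller of the given structure.
\end{proof}

The proof shows how little (N) asks. By (\ref{eq:chi}) and (S), every unstable root of $g$ is a pole of $G$. By (\ref{eq:bad}), a link need only avoid one value, possibly $\infty$, at each such pole. If every permitted link is required to be nonzero, skip Step 1 and also avoid the subspace $n=0$.

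It remains to compare (N) with the wording of \cite{rw}. As in \cite{ag}, a product has no unstable pole-zero cancellation if its number of unstable poles, counted with McMillan multiplicity, is the sum of those of its factors.

\begin{proposition}\label{prop:compare}
Suppose that links are chosen in any way, and that the final interconnection of the plant with the separately realized links is stable. Then (N) held at every step, and the final products $PG$ and $QS$, with $S=(I-PG)^{-1}$, have no unstable pole-zero cancellation.
\end{proposition}

\begin{proof}
By (\ref{eq:step}), a number fixed at one stage is fixed at all later stages, so it is a root of the final characteristic polynomial. Hence no unstable number was ever fixed.

The interconnection is the cascade of $G$ and $P$ closed through $(I-Q)^{-1}$. It is also the cascade of $S$ and $Q$ closed through unity feedback, where $S$ is realized by the plant and the links of $P$. A realization that is stabilized by output feedback is stabilizable and detectable. So each cascade retains all unstable eigenvalues of its two factors as poles, with full multiplicity.
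\end{proof}

Thus (N) is the weakest clause under which the procedure always builds a stable interconnection when one exists. When stabilization is possible, it also enforces the clause of \cite{rw} for unstable cancellations in the completed products.

\section{Specific Examples}

The following examples show why the clause had to be restated, and why two auxiliary claims of \cite{rw} could not be used.

\subsection{A run that obeys the printed clause and fails}\label{sec:counter}

Take the plant and structure of Example \ref{ex:plant}. The first link sees $1/(s+1)$, and $k_1=-6/(s+2)$ stabilizes it, with polynomial $s^2+3s+8$. Now
\[
F_1=(s-1)\bigl[s^2+3s+8-(s+4)z_2\bigr],
\]
so the second link sees $(s+4)/(s^2+3s+8)$. The choice $k_2=k_1$ stabilizes this, with polynomial $s^3+5s^2+20s+40$. It also stabilizes the open-loop entry $1/(s-1)$.

The product $PG$ has McMillan degree $3=2+1$ after the first link and $4=2+2$ after the second. So it has no cancellation, stable or unstable, and there are no links of $Q$ to add. Yet
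\[
\chi_2=(s-1)(s^3+5s^2+20s+40)
\]
is not Hurwitz. A stabilizing diagonal controller does exist: $k_1=-1/(s+2)$ and $k_2=-8/(s+2)$ give the Hurwitz polynomial $s^4+4s^3+12s^2+21s+2$. The failed run took the forbidden value $k_1(1)=-2$.

\subsection{A mode that no single link sees}

Let $Q^{bin}=0$, $P^{bin}=I$, and
\[
\dot x_1=x_1+u_2,\qquad \dot x_2=-x_2+u_1,\qquad y=x .
\]
The mode $1$ is controllable only from $u_2$ and observable only at $y_1$, so \cite[Lemma 2]{rw} would declare stabilization impossible. However, $F_0=s^2-1-z_1z_2$, so nothing is fixed at stage $0$, and Procedure $\mathbb{P}$ succeeds. The first link sees $h_1=0$, but (N) forbids $k_1(1)=0$. With $k_1=1/(s+1)$, the second link sees $1/((s+1)^2(s-1))$, which contains the unstable pole.

\subsection{Controllers with a cyclic structure}

Let $P^{bin}=I_3$, and permit the links $q_{12}$, $q_{23}$ and $q_{31}$. Consider the minimal plant
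\[
\dot x_1=x_1+u_1,\quad \dot x_2=x_2+u_3,\quad y=(x_1,x_2,0).
\]
In $M(1,z)$, the rows belonging to $x_1$, $x_2$ and $u_3$ vanish outside the two columns belonging to $u_1$ and $u_3$. Hence $1$ is fixed at stage $0$. By Lemma \ref{lem:fixed}, no cyclic controller stabilizes this plant, so \cite[Corollary 1]{rw} needs a further hypothesis. The relation between network connectivity and repeated unstable modes is studied in \cite{pmps}.

\section{Conclusion}

For a proper rational plant and strictly proper links, link-by-link design stabilizes whenever the signal structure allows it, provided that each link stabilizes the transfer function it sees and creates no unstable fixed mode. The second requirement excludes at most one value of the link at each unstable pole of the plant. The proof consists of a resolvent argument, which shows that a fixed mode cannot be moved, and the recursion (\ref{eq:step}), which shows that a generic stabilizing link creates no unstable one. As in \cite{rw}, we make no claim about performance, and the orders of the links may grow exponentially with their number.

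\end{document}
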